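\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\sgn}{sgn}
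\DeclareMathOperator*{\esssup}{esssup}

\title{\bf Some Time Inconsistent Problems with\\ No Attainable Dynamic Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karnam, Ma and Zhang proposed to make an optimization problem for a multidimensional backward SDE time consistent, without assuming an optimal control, by letting the utility evolve in time. We show that this can be impossible, provided the continuation values are required to be attainable, that is, limits of values produced by controls. We give two planar Lipschitz generators, independent of time and path, with compact convex control sets. One is bilinear, and the other has an additive control. In both cases the closed reachable sets are discs, and an attainable dynamic utility exists if and only if the initial utility has a maximum point inside the disc. In particular none exists for any nonzero linear utility. For such a utility we find the exact order of the approximation error: at a fixed intermediate time, the best attainable continuation value that is $M$-Lipschitz in the Brownian path loses an amount of order $M^{-3/4}$. In dimension one an attainable dynamic utility always exists. In dimension three we give a bilinear example in which, for an open set of linear utilities, existence fails on every stochastic basis.
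\end{abstract}

\noindent{\bf Keywords.} Time inconsistency, dynamic utility, moving scalarization, reachable set, Tanaka's equation, weak formulation.

\medskip
\noindent{\it 2020 AMS Mathematics subject classification:} 93E20, 60H10, 49L20.

\section{Introduction}

In this paper we study how far the dynamic utility approach of Karnam, Ma \& Zhang \cite{KMZ} can be extended. Their model is the problem
\begin{equation}\label{V0}
V_0:=\sup_{u}\f(Y^u_0),\qquad Y^u_t=\xi+\int_t^Tf(s,Y^u_s,Z^u_s,u_s)\,ds-\int_t^TZ^u_s\,dB_s,
\end{equation}
where $Y^u$ takes values in $\R^{d'}$. A control that is good for $\f(Y^u_0)$ need not be good for $\f(Y^u_t)$, so the problem is time inconsistent.

\medskip
\noindent{\bf I. Dynamic utilities.} The remedy proposed in \cite{KMZ} is to use at time $t$ a random utility $\Phi(t,\cdot)$, with $\Phi(0,\cdot)=\f$. Optimal controls are not assumed to exist. Their role is taken by a family of continuation values $\ol Y_t$, and time consistency is expressed as a dynamic programming principle (DPP) for $(\Phi,\ol Y)$. Such a pair is constructed in \cite{KMZ} for all deterministic problems. It is also constructed when $\f$ is linear and $f$ is linear in $(y,z)$ with the control in a separate additive term. The general case is left open there.

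Both constructions produce values $\ol Y_t$ that are limits of values $Y^u_t$. We call a dynamic utility with this property {\it attainable}. Some such requirement is needed, since otherwise $\Phi(t,\cdot)\equiv0$, $t>0$, solves every problem (Remark \ref{rem-trivial}).

The same idea, under the name of moving scalarization, has been developed in discrete time by Feinstein \& Rudloff \cite{FR} and Kov\'a\v{c}ov\'a \& Rudloff \cite{KR}. The closest work in continuous time is \.I\c{s}eri \& Zhang \cite{IZ}. They characterize smooth reachable sets by a set-valued HJB equation, and obtain a moving scalarization from its classical solution by a verification argument. These results leave room for a general existence theorem, at least when the reachable sets are smooth and the sets $f(t,y,z,U)$ are compact and convex. We show that there is no such theorem.

\medskip
\noindent{\bf II. The main observation.} An attainable dynamic utility forces some maximizing sequence of (\ref{V0}) to converge strongly at time $t$. In the deterministic case this follows from compactness. In the stochastic case a maximizing sequence can create randomness which, in the limit, is no longer a function of $B$. We build problems whose closed reachable sets are discs, and in which the angle $X$ of a trajectory that stays on the boundary would have to solve Tanaka's equation on the circle,
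\begin{equation}\label{tanaka}
dX_s=\sgn(\sin X_s)\,dB_s .
\end{equation}

It is well known that an equation without strong solutions can destroy optimal controls; see Bene\v{s}, Karatzas \& Rishel \cite{BKR} and Wang \& Zhang \cite{WZ}. See also Cox \& Robinson \cite{CR} for a control problem that leads to such an equation, with motion tangent to circles. The absence of optimal controls does not answer our question, because dynamic utilities were designed to survive it. We have to control the time-$t$ values of {\it all approximate solutions} of (\ref{tanaka}). Warren \cite{W}, following ideas of Tsirelson, observed that the sign of the random walk approximation of Tanaka's equation is noise sensitive, and is tied to the time of the minimum of the driving walk. This picture guides our main estimate, Proposition \ref{prop-lower}, which holds for every adapted choice of signs and gives a sharp exponent.

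\medskip
\noindent{\bf III. The results.} Theorem \ref{thm-main} and Corollary \ref{cor-main} treat two examples with $d'=2$. The first has a generator affine in $(y,z)$, with a controlled coefficient. The second has the form $g(y,z)+u$. Thus neither restriction on $f$ in the linear theorem of \cite{KMZ} can be dropped. In both examples:
\begin{itemize}
\item an attainable dynamic utility exists if and only if $\f$ attains its maximum over the closed reachable disc at an interior point;
\item for nonzero linear $\f$ and fixed $t\in(0,T)$, the smallest loss caused by committing to an attainable value at time $t$ that is $M$-Lipschitz for the supremum norm is of exact order $M^{-3/4}$;
\item the closure in the duality theorem of \cite{KMZ}, and the $\e$-enlargement in their geometric DPP, are needed at every boundary point of the disc.
\end{itemize}
The failure could not be more extensive. Under the standing assumptions of \cite{KMZ}, an attainable dynamic utility exists whenever $\f$ has a maximum point in the relative interior of the closed reachable set, and whenever $d'=1$ (Proposition \ref{prop-pos}).

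Since (\ref{tanaka}) has a weak solution, one may hope to recover existence by enlarging the filtration. Theorem \ref{thm-weak} gives a bilinear example with $d'=3$ in which, for an open set of linear utilities, no stochastic basis helps.

Section 2 contains the definitions and the examples, and Section 3 the positive results. Section 4 is devoted to (\ref{tanaka}). The planar examples are analyzed in Section 5, and the weak formulation in Section 6.

\section{Preliminaries and Examples}

Let $B$ be the canonical process on $\Omega:=\{\omega\in C([0,T];\R^d):\omega_0=0\}$, $\PP$ the Wiener measure, and $\mathbb F=(\cF_t)$ the augmented filtration of $B$. Put $\|\omega\|_t:=\sup_{s\le t}|\omega_s|$. Once $t$ is fixed, we call a function $G$ on $\Omega$ {\it $M$-Lipschitz} if $|G(\omega)-G(\omega')|\le M\|\omega-\omega'\|_t$ for all $\omega,\omega'$. We write $x^-:=\max(-x,0)$ and set $\sgn0:=1$. The set $\sU$ consists of the progressively measurable processes with values in a Polish space $U$. We work under the standing assumptions of \cite{KMZ}.

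\begin{assum}\label{assum}
The generator $f$ is progressively measurable and uniformly Lipschitz in $(y,z)$, with $\E[(\int_0^T\sup_u|f(t,0,0,u)|dt)^2]<\infty$. Moreover $\xi\in\LL^2(\cF_T)$, and $\f$ is continuous.
\end{assum}

For $\eta\in\LL^2(\cF_t)$, let $\sY^u(t,\eta)$ solve the BSDE in (\ref{V0}) on $[0,t]$ with terminal value $\eta$, and set
\[
\Psi(t,\eta):=\sup_{u\in\sU}\f\big(\sY^u_0(t,\eta)\big).
\]
Let $\sD_0:=\{Y^u_0:u\in\sU\}$ be the reachable set, and $\sN_0$ its closure, which is compact. Let $\sR_t$ be the closure of $\{Y^u_t:u\in\sU\}$ in $\LL^2(\cF_t)$. Its elements are the {\it attainable values} at time $t$. Concatenation of controls and stability of BSDEs give $\Psi(t,\eta)\le V_0$ for $\eta\in\sR_t$. The difference $V_0-\Psi(t,\eta)$ is the loss caused by committing to $\eta$.

Except for its last sentence, the following is \cite[Definition 3.5]{KMZ}.

\begin{defn}\label{defn}
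A progressively measurable random field $\Phi$ with $\Phi(0,\cdot)=\f$ is a (time consistent) dynamic utility if there are $\ol Y_t\in\LL^2(\cF_t)$, $0\le t\le T$, with $\ol Y_T=\xi$ and
\begin{equation}\label{DPP}
\Phi(t_1,\ol Y_{t_1})=\esssup_{u\in\sU}\Phi\big(t_1,\sY^u_{t_1}(t_2,\ol Y_{t_2})\big),\qquad 0\le t_1<t_2\le T.
\end{equation}
It is attainable if one can choose $\ol Y_t\in\sR_t$ for all $t$.
\end{defn}

Using (\ref{DPP}) for the pairs $(0,t)$ and $(0,T)$, we get
\begin{equation}\label{noloss}
\Psi(t,\ol Y_t)=V_0,\qquad 0<t\le T.
\end{equation}
Our negative results use only (\ref{noloss}), at a single time. They need no regularity, monotonicity or comparison principle for $\Phi$.

\begin{rem}\label{rem-trivial}
The values $\ol Y_t$ in \cite[Remark 4.1(ii), Section 5.1, Theorem 5.3]{KMZ} are attainable. Without this property Definition \ref{defn} can always be met. Indeed, let $y^*$ maximize $\f$ on $\sN_0$, fix $u$, and solve the equation forward from $y^*$ with $Z=0$. Its value $\eta^*$ at time $t$ satisfies $\Psi(t,\eta^*)\ge V_0\ge\Psi(t,Y^u_t)$. By continuity, some $\ol Y_t$ on the segment between $\eta^*$ and $Y^u_t$ satisfies (\ref{noloss}). With $\ol Y_0:=y^*$ and $\ol Y_T:=\xi$, we obtain (\ref{DPP}) for $\Phi(t,\cdot):=0$, $t>0$. \qed
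\end{rem}

In all our examples $d=1$ and $\xi=0$. The set $U$ is compact and convex, and $f$ is affine in $u$ and independent of $(t,\omega)$. In the first two we identify $\R^2$ with $\C$, write $y=y_1+iy_2$, and denote the Euclidean inner product by a dot. Both have the form $f=c+g$, where $c$ is a component of the control.

\subsection{A bilinear example}
The control is $u=(c,a)\in\C\times\R$, and
\begin{equation}\label{exA}
U:=\{|c|\le1,\ |a|\le1,\ |a-c_2|\le1\},\qquad g(y,z,u):=-\tfrac12y-iaz .
\end{equation}

\subsection{An example with additive control}
For $\si=\pm1$ put
\[
m_\si(y,z):=|z-i\si y|^2+|(\si y_2)^-|^2,\qquad m:=\min(m_1,m_{-1}).
\]
The control is $u=c\in\C$, and
\begin{equation}\label{exB}
U:=\{|c|\le1\},\qquad g(y,z):=\frac y2\,\min\Big\{2,\ \frac{|z|^2-\frac14m(y,z)}{|y|^2}\Big\},\qquad g(0,z):=0 .
\end{equation}
We check in Lemma \ref{lem-alg} that $g$ is Lipschitz.

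\subsection{A three dimensional example}
Here $d'=3$, and
\begin{equation}\label{exC}
U:=[-1,1]^2,\qquad f(y,z,u):=\big(u_1(z_3-y_2),\ u_1-y_2,\ u_2\big).
\end{equation}

\section{Two Cases of Existence}

We first determine where a counterexample cannot be found. The convexity in (i) is known, see \cite{IZ}. It comes out of the argument that we need for the relative interior.

\begin{prop}\label{prop-pos}
Let Assumption \ref{assum} hold.

(i) The set $\sN_0$ is convex, and its relative interior is contained in $\sD_0$.

(ii) If an optimal control exists, then so does an attainable dynamic utility. This is the case when $\f$ attains its maximum over $\sN_0$ in the relative interior.

(iii) If $d'=1$, an attainable dynamic utility exists.
\end{prop}

\begin{proof}
(i) Let $y^j=Y^{u^j}_0$, $0\le j\le k$, and $\delta\in(0,T)$. Take an $\cF_\delta$-measurable random variable uniform on $[0,1]$. Given a probability vector $p=(p_0,\dots,p_k)$, let $A_j$ be the event that this variable lies in $[\sum_{l<j}p_l,\sum_{l\le j}p_l)$. Let $u^p$ equal $u^0$ before time $\delta$, and $u^j$ on $A_j$ afterwards. Then $Y^{u^p}_\delta=\sum_j\1_{A_j}Y^{u^j}_\delta$. Hence $F_\delta(p):=Y^{u^p}_0\in\sD_0$ is continuous in $p$, and by the a priori estimates for BSDEs,
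\[
\Big|F_\delta(p)-\sum_jp_jy^j\Big|\le\sum_j\E|Y^{u^j}_\delta-y^j|+\E\int_0^\delta\sup_u|f(s,0,0,u)|ds+C\sqrt\delta .
\]
The right side does not depend on $p$ and tends to $0$ with $\delta$. So $\sN_0$ is convex.

Let $y$ be in its relative interior, and let $k:=\dim\sN_0$. By density we can choose the $y^j\in\sD_0$ to be the vertices of a $k$-simplex $\Sigma$ with $y$ in its relative interior. Denote by $p(x)$ the barycentric coordinates of $x\in\Sigma$. Since $F_\delta$ takes values in the affine hull of $\Sigma$, the map $x\mapsto y+x-F_\delta(p(x))$ sends $\Sigma$ into itself for small $\delta$. At a Brouwer fixed point, $y=F_\delta(p(x))\in\sD_0$.

(ii) If $u^*$ is optimal, take $\ol Y:=Y^{u^*}$ and $\Phi(t,y):=-|y-\ol Y_t|$ for $t>0$. The second claim follows from (i).

(iii) By (ii) and symmetry, we may assume that $\f$ attains its maximum at the right end of the interval $\sN_0$. Let $\ol Y$ solve the BSDE with generator $\sup_uf$. By \cite[Example 3.2]{KMZ}, we have $Y^u\le\ol Y$ for all $u$, there are controls with $\ol Y\le Y^{u^\e}+C\e$, and (\ref{DPP}) holds for the utility $y\mapsto y$. Thus $\ol Y_t\in\sR_t$ and $\f(\ol Y_0)=V_0$. Put $\Phi(t,y):=y$ for $t>0$. The remaining case $t_1=0$ of (\ref{DPP}) follows from $\Psi(t_2,\ol Y_{t_2})\le V_0$ and $\sY^{u^\e}_0(t_2,\ol Y_{t_2})\to\ol Y_0$.
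\end{proof}

\section{Approximate Solutions of Tanaka's Equation}

In this section $d=1$ and $t\in(0,T]$ is fixed. The positive constants $C,\kappa,\kappa_j$ depend only on $t$. A {\it sign process} is a progressively measurable process $\si$ with values in $\{-1,1\}$. Given $\si$ and $x\in\R$, we put
\begin{equation}\label{X}
X_s:=x+\int_0^s\si_r\,dB_r,\qquad I(\si):=\E\int_0^t|(\si_s\sin X_s)^-|^2ds .
\end{equation}
Then $X$ is an $\mathbb F$-Brownian motion, and $I(\si)$ measures how far it is from solving (\ref{tanaka}).

\subsection{Heuristic analysis}
Suppose that we change $\si$ only when $X$ has passed a zero of the sine by a distance $h$. The sign is then wrong during a time of order $h$, and $I(\si)$ is of order $h^3$. The resulting $X_t$ jumps whenever certain extreme values of $B$ cross a lattice of mesh $2h$. Smoothing these jumps with slope $M$ changes $X_t$ with probability of order $1/(Mh)$. The sum $h^3+1/(Mh)$ has minimum of order $M^{-3/4}$. We shall prove that no other rule does better, and then make this construction precise.

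\subsection{The lower bound}

\begin{prop}\label{prop-lower}
There is $\kappa_0\in(0,1)$ with the following property. Let $x\in\R$, let $\si$ be a sign process, let $G:\Omega\to\R$ be $M$-Lipschitz, and let $h,\e\in(0,\kappa_0]$. If
\[
I(\si)\le h^3\qquad\text{and}\qquad\E|G-\sin X_t|^2\le\e,
\]
then $Mh(h^3+\e)\ge\kappa_0$.
\end{prop}

\begin{proof}
Put $\hat\si:=\sgn(\sin X)$ and
\[
R:=\operatorname{dist}(X,2\pi\mathbb Z),\qquad\hat B:=\int_0^\cdot\hat\si\,dX,\qquad D:=B-\hat B,\qquad Q:=\int_0^\cdot\1_{\{\si\ne\hat\si\}}ds .
\]
Since $B=\int\si\,dX$, the process $D$ is a martingale with $\langle D\rangle=4Q$. By the It\^o--Tanaka formula, $R=R_0+\hat B+\ell^0-\ell^\pi$, where $\ell^0$ and $\ell^\pi$ are nondecreasing and grow only on $\{R=0\}$ and $\{R=\pi\}$, respectively. Therefore, for $r\le s$,
\begin{align}
R_s&\le\max_{r\le r'\le s}(\hat B_s-\hat B_{r'})&&\text{if }R_r=0,\label{sk1}\\
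R_s-R_r&\ge\hat B_s-\hat B_r&&\text{if }R<\pi\text{ on }[r,s].\label{sk2}
\end{align}
For (\ref{sk1}), take for $r'$ the last zero of $R$ up to time $s$. We divide the proof into five steps.

\medskip
{\it Step 1.} We show that
\begin{equation}\label{step1}
\E Q_t\le Ch,\qquad\PP(\sB)\le C(h^3+\e),\quad\text{where }\sB:=\Big\{\sup_{s\le t}|D_s|>\tfrac1{10}\Big\}\cup\Big\{|G-\sin X_t|>\tfrac13\Big\}.
\end{equation}
The transition density of Brownian motion on the circle is at most $C/\sqrt s$ at times $s\le t$. Hence there is $C_1$ such that, for all stopping times $\tau\le t$ and all $a>0$,
\begin{equation}\label{occ}
\E\Big[\int_\tau^t\1_{\{|\sin X_s|\le a\}}ds\,\Big|\,\cF_\tau\Big]\le C_1a\,\1_{\{\tau<t\}} .
\end{equation}
For $v>0$ let $\psi(v):=\PP(Q_t>v)$ and $\tau:=\inf\{s:Q_s>v\}\wedge t$. On $\{\si\ne\hat\si\}$ we have $(\si\sin X)^-=|\sin X|$. Splitting according to whether $|\sin X|>a$, we get
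\[
v\,\psi(2v)\le\E[Q_t-Q_\tau]\le h^3a^{-2}+C_1a\,\psi(v).
\]
The choice $a:=v/(16C_1)$ gives $(2v)^3\psi(2v)\le Ch^3+\frac12v^3\psi(v)$. As $Q_t\le t$, the supremum of $v^3\psi(v)$ is finite, and so it is at most $Ch^3$. Consequently
\[
\E Q_t\le h+\int_h^\infty Ch^3v^{-3}dv\le Ch,\qquad\E Q_t^4=4\int_0^tv^3\psi(v)\,dv\le Ch^3 .
\]
By the Burkholder--Davis--Gundy inequality, $\E\sup_{s\le t}|D_s|^8\le Ch^3$. Markov's inequality now gives (\ref{step1}).

\medskip
{\it Step 2.} Let $H:=Kh$, where $K\ge1$ will be fixed in Step 4. Until then no constant depends on $K$. We assume that $H\le\min(1/200,\sqrt t/2)$, which will be ensured by the choice of $\kappa_0$. Define $\tau_1:=\inf\{s:R_s=0\}\wedge t$ and
\[
\theta_k:=\inf\{s\ge\tau_k:B_s-B_{\tau_k}=-6H\}\wedge t,\qquad\tau_{k+1}:=\inf\{s\ge\theta_k:R_s=0\}\wedge t .
\]
Let $A_k:=\{\tau_k\le t/2\}$ and $\nu:=\sum_k\PP(A_k)$. The probability of $\{\theta_k=t\}$ given $\cF_{\tau_k}$ is bounded below uniformly in $k$, so $\nu<\infty$. Let $\Delta_k$ be the oscillation of $D$ over $[\tau_k,\theta_k]$ on $A_k$, and zero outside $A_k$. These intervals do not overlap, so Doob's inequality gives $\sum_k\E\Delta_k^2\le C\E Q_t\le Ch$. By the Cauchy--Schwarz inequality,
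\begin{equation}\label{sumD}
\sum_k\E\Delta_k\le C\sqrt{\nu h}=C\sqrt{\nu H/K}.
\end{equation}
We claim that
\begin{equation}\label{nu}
\nu H\ge\kappa_1 .
\end{equation}
The time $T_a$ at which a Brownian motion first hits $a$ satisfies $\E[T_a\wedge t]\le2|a|\sqrt t$. Applied to $B$, this gives $\E[\theta_k-\tau_k|\cF_{\tau_k}]\le CH$. On $A_k\cap\{\theta_k<t\}$, the minimum of $B$ over $[\tau_k,\theta_k]$ is attained at $\theta_k$, so $R_{\theta_k}\le\Delta_k$ by (\ref{sk1}). Applied to $X$, the same bound then gives $\E[\tau_{k+1}-\theta_k|\cF_{\theta_k}]\le C\Delta_k$ on $A_k$. Thus
\[
\frac t4\,\PP(\tau_1\le t/4)\le\sum_k\E[(\tau_{k+1}-\tau_k)\1_{A_k}]\le C\big(\nu H+\sqrt{\nu H}\big).
\]
The left side is bounded below uniformly in $x$, which proves (\ref{nu}).

\medskip
{\it Step 3.} On $A_k$ we cut the path after $\tau_k$ into a short window and a remainder. With $s_k:=\tau_k+H^2$, put
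\[
w_s:=B_{\tau_k+s}-B_{\tau_k}\quad(s\le H^2),\qquad\beta_s:=B_{s_k+s}-B_{s_k}\quad(s\le t-s_k).
\]
Given $\cF_{\tau_k}$ these are independent Brownian motions, and $t-s_k\in[t/4,t]$. Introduce the events
\begin{align*}
F_k&:=A_k\cap\{-H<\beta<2\text{ on }[0,t-s_k],\ \beta_{t-s_k}>1\},\\
E_k&:=F_k\cap\{\sup|w|\le5H\},\\
W_k^\pm&:=A_k\cap\{\sup|w|\le3H,\ \pm(X_{s_k}-X_{\tau_k})\in[2H,3H]\}.
\end{align*}
On $A_k$ we have
\begin{equation}\label{probs}
\PP(F_k|\cF_{\tau_k})\ge\kappa H,\qquad\PP(W_k^\pm|\cF_{\tau_k})\ge\tfrac1{100}.
\end{equation}
The first bound holds because, at times in $[t/4,t]$, the Dirichlet heat kernel of $(-H,2)$ is at least a constant times the product of the distances of its two arguments to the boundary. The second holds because $\PP(2\le N\le3)-4\PP(N>3)>1/100$ for a standard normal $N$.

On $E_k$ we have $-6H<B-B_{\tau_k}<2+5H$ throughout $[\tau_k,t]$, so $\theta_k=\tau_{k+1}=t$. Hence {\it the events $E_k$ are disjoint}. On $E_k\setminus\sB$, the bound (\ref{sk1}) gives $R\le2+11H+\frac15<2.3$ on $[\tau_k,t]$. Then (\ref{sk2}) gives $R_t\ge1-5H-\frac15>\frac34$. Thus
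\begin{equation}\label{far}
R<\pi\text{ on }[\tau_k,t],\qquad|\sin X_t|=\sin R_t>\tfrac23,\qquad|G|>\tfrac13\qquad\text{on }E_k\setminus\sB .
\end{equation}

Next we show that the sign reached at the end of the window is usually kept until time $t$. Let $\rho$ be the first time $s\ge s_k$ at which $R_s\in\{0,\pi\}$ or $B_s-B_{s_k}=-H$, capped at $t$. Let
\[
O_k:=(W_k^+\cup W_k^-)\cap\{R_\rho=0\}\in\cF_\rho .
\]
On $O_k$ we have $B-B_{\tau_k}\ge-4H$ on $[\tau_k,\rho]$, so $\rho\le\theta_k$. Also $\hat B_\rho-\hat B_{s_k}\le-2H$ by (\ref{sk2}). Hence $B_\rho-B_{s_k}+H\le\Delta_k$ on $O_k$. The process $\beta+H$, stopped at zero, is a nonnegative martingale whose final value exceeds $1$ on $F_k$. So $\PP(F_k|\cF_\rho)\le B_\rho-B_{s_k}+H$, and
\begin{equation}\label{return}
\PP(O_k\cap F_k)\le\E\Delta_k .
\end{equation}
Note that $W_k^\pm\cap F_k\subset E_k$. On this event, outside $\sB\cup O_k$, the process $R$ avoids both $0$ and $\pi$ on $[s_k,t]$, so $\sin X$ keeps its sign there. By (\ref{far}),
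\begin{equation}\label{signG}
\pm G>\tfrac13\qquad\text{on }(W_k^\pm\cap F_k)\setminus(\sB\cup O_k).
\end{equation}

\medskip
{\it Step 4.} We now resample the window, and join the two samples by the rotation of Maurey and Pisier \cite{P}. Fix $k$. On a product extension of $\Omega$, let $w'$ be an independent Brownian motion on $[0,H^2]$. For $\phi\in[0,\pi/2]$ and $\omega\in A_k$, let $\omega^\phi$ be the path obtained by replacing $w$ with $w\cos\phi+w'\sin\phi$, while keeping the path before $\tau_k$ and the increments after $s_k$. Outside $A_k$ put $\omega^\phi:=\omega$. Each $\omega^\phi$ has law $\PP$. Since $\mathbb F$-stopping times are predictable, we may take a version of $\tau_k$ that is a stopping time of the raw canonical filtration. Then $\tau_k(\omega^\phi)=\tau_k(\omega)$. Let
\[
S_k:=\{\omega^0\in W_k^+\cap F_k,\ \omega^{\pi/2}\in W_k^-\},\qquad S_k':=S_k\cap\{G(\omega^0)>\tfrac13,\ G(\omega^{\pi/2})<-\tfrac13\}.
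\]
Given $\cF_{\tau_k}$, the three conditions in $S_k$ depend on $w$, $\beta$ and $w'$, respectively. So $\PP(S_k)\ge\kappa_2H\,\PP(A_k)$ by (\ref{probs}). On $S_k$ we also have $\omega^{\pi/2}\in F_k$. Applying (\ref{return}) and (\ref{signG}) to both paths, we get
\[
\PP(S_k\setminus S_k')\le2\PP(E_k\cap\sB)+2\E\Delta_k .
\]
Sum over $k$. As the $E_k$ are disjoint, (\ref{step1}) and (\ref{sumD}) give
\[
\sum_k\PP(S_k')\ge\kappa_2\nu H-C\sqrt{\nu H/K}-C(h^3+\e).
\]
By (\ref{nu}) we can fix $K$, depending only on $t$, such that $C\sqrt{\nu H/K}\le\kappa_2\nu H/2$. For $\kappa_0$ small enough we then have
\begin{equation}\label{sumS}
\sum_k\PP(S_k')\ge\kappa_1\kappa_2/4 .
\end{equation}

\medskip
{\it Step 5.} On $S_k'$ both $w$ and $w'$ are bounded by $3H$. Since $3\sqrt2<5$, we have $\omega^\phi\in E_k$ for every $\phi$, and $\phi\mapsto G(\omega^\phi)$ is Lipschitz with constant $5MH$. This function passes from above $\frac13$ to below $-\frac13$. So it lies in $[-\frac13,\frac13]$ on a set of measure at least $2/(15MH)$. By Fubini's theorem and (\ref{far}),
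\[
\frac{2\,\PP(S_k')}{15MH}\le\int_0^{\pi/2}\PP\big(\omega^\phi\in E_k,\ |G(\omega^\phi)|\le\tfrac13\big)d\phi\le\frac\pi2\,\PP(E_k\cap\sB).
\]
Summing over the disjoint events $E_k$ and using (\ref{sumS}) and (\ref{step1}), we obtain $\kappa\le MKh(h^3+\e)$. It remains to decrease $\kappa_0$.
\end{proof}

\subsection{A matching construction}

\begin{prop}\label{prop-upper}
Let $x\in\R$, $0<h\le1/10$ and $M\ge1$. There are a sign process $\si$ and an $M$-Lipschitz function $\Theta:\Omega\to\R$ such that
\[
I(\si)\le Ch^3,\qquad\PP(\Theta\ne X_t)\le\frac C{Mh}.
\]
\end{prop}

\begin{proof}
{\it Step 1.} We may assume that $|x|\le\pi$. Fix $b\in(|x|,|x|+h)$, to be chosen in Step 3. For every path $\omega$ define $(P,\si)$ as follows. Start from $P_0:=b$ and $\si_0:=\sgn x$, and let $dP=d\omega$ inside $(-h,\pi+h)$. When $P$ hits $-h$, reset it to $h$; this is a {\it lower switch}. When $P$ hits $\pi+h$, reset it to $\pi-h$; this is an {\it upper switch}. Reverse $\si$ at each switch. There are finitely many switches, so $X$ is defined for every $\omega$.

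The process $X':=\si_0b+\int\si\,d\omega$ satisfies $|X-X'|\le h$. It also satisfies $\si X'\equiv P$ modulo $2\pi$, because both switches preserve this relation. Thus $\si\sin X\ge\sin P-h\ge-2h$, and (\ref{occ}) gives $I(\si)\le Ch^3$.

\medskip
{\it Step 2.} We have $P=b+\omega+2hj$, where $j$ is the number of lower switches so far minus the number of upper ones. So switches occur only when $b+\omega$ belongs to $\Gamma:=\{h,\pi+h\}+2h\mathbb Z$. Between two consecutive switches of different types, $\omega$ moves by $\pi$. Consider an interval $J$ on which $\omega$ oscillates by less than $\pi$. All switches in $J$ have the same type. Their type and number are determined by the value of $j$ at the left end of $J$, and by the positions of $b+\min_J\omega$ and $b+\max_J\omega$ relative to the points of $\Gamma$. Moreover, on $J$ the process $X'$ stays within $\pi+h$ of one multiple of $\pi$. This is an even multiple for lower switches and an odd one for upper switches.

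Cut $[0,t]$ at the successive times at which $\omega$ has moved by $1/2$. This gives $n=n(\omega)$ closed intervals, on each of which $\omega$ oscillates by at most $1$, and $\E n^2\le C$. By the above, $|X_t|\le\pi+7n\le11n$. Let $\delta(\omega)\in[0,h]$ be the smallest distance to $\Gamma$ of the $2n$ numbers $b+\min_J\omega$ and $b+\max_J\omega$, where $J$ runs over these intervals.

If $\|\omega'-\omega\|_t<\delta(\omega)$, induction over the intervals shows that $\omega$ and $\omega'$ have the same sequence of lower and upper switches. This sequence determines the value of the path at each switch. Hence
\begin{equation}\label{local}
|X_t(\omega)-X_t(\omega')|=|\omega_t-\omega'_t|.
\end{equation}

\medskip
{\it Step 3.} Let $\Omega_b:=\{\delta\ge22n/M\}$, and take $\omega,\omega'\in\Omega_b$. If $\|\omega-\omega'\|_t<\delta(\omega)\vee\delta(\omega')$, then (\ref{local}) applies. Otherwise
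\[
|X_t(\omega)-X_t(\omega')|\le11n(\omega)+11n(\omega')\le M\|\omega-\omega'\|_t .
\]
So $X_t$ is $M$-Lipschitz on $\Omega_b$. Let $\Theta$ be its McShane extension to $\Omega$. For fixed $\omega$, the proportion of $b\in(|x|,|x|+h)$ with $\omega\notin\Omega_b$ is at most $Cn^2/(Mh)$. By Fubini's theorem, some $b$ satisfies $\PP(\Omega_b^c)\le C/(Mh)$.
\end{proof}

\section{The Planar Examples}

We can now state our main result. In this section constants may depend on $t$ and $T$.

\begin{thm}\label{thm-main}
Let $\xi=0$ and $f=c+g$, with $(U,g)$ given by (\ref{exA}) or by (\ref{exB}). Let $0<t<T$.

(i) We have $\sD_0=\{|y|<T\}$, $\sN_0=\{|y|\le T\}$, and $\sR_t=\{\eta\in\LL^2(\cF_t):|\eta|\le T-t\}$.

(ii) For every $\eta\in\sR_t$,
\[
\sup_{u\in\sU}|\sY^u_0(t,\eta)|<T .
\]

(iii) Let $\f(y)=\lambda\cdot y$ with $|\lambda|=1$. There are $\kappa,C>0$, depending only on $t$ and $T$, such that for all $M\ge1$,
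\[
\kappa M^{-3/4}\le\inf\big\{V_0-\Psi(t,\eta):\ \eta\in\sR_t\text{ is $M$-Lipschitz}\big\}\le CM^{-3/4}.
\]
\end{thm}

We begin with the properties that the two generators share. Put
\[
p(y,z,u):=|z|^2-2\,y\cdot g,\qquad q(y,z,u):=p+|y-c|^2+1-|c|^2 .
\]

\begin{lem}\label{lem-alg}
In both examples $g$ is uniformly Lipschitz and positively homogeneous of degree one in $(y,z)$, and $p\ge0$. Moreover
\begin{equation}\label{alg1}
m+|g-\tfrac12y|^2\le Cq .
\end{equation}
For $\si=\pm1$, and with $a=\si$ in the case (\ref{exA}), we also have
\begin{equation}\label{alg2}
p+|g-\tfrac12y|^2\le Cm_\si .
\end{equation}
\end{lem}

\begin{proof}
For (\ref{exA}) a direct computation gives
\[
p=|z-iay|^2+(1-a^2)|y|^2,\qquad g-\tfrac12y=-ia(z-iay)-(1-a^2)y .
\]
This proves (\ref{alg2}). With $\si:=\sgn a$, it also bounds $|g-\frac12y|^2$ and $|z-i\si y|^2$ by $2p$. The constraint $|a-c_2|\le1$ implies $\si c_2\ge|a|-1$. Since $1\le|y|+|y-c|+1-|c|$, we get
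\[
(\si y_2)^-\le|y-c|+1-|a|\le2|y-c|+(1-|a|)|y|+1-|c|\le C\sqrt q .
\]
This proves (\ref{alg1}).

For (\ref{exB}), choosing $\si$ with $\si y_2\ge0$ shows that $m\le2|z|^2+2|y|^2$. Hence $g=y$ on $\{|z|^2\ge5|y|^2\}$. So $g$ is locally Lipschitz away from the origin of $\C^2$, and by homogeneity it is Lipschitz. Next,
\[
p=\max\{m/4,\ |z|^2-2|y|^2\}\qquad\text{and}\qquad|z|\le|y|+\sqrt m,
\]
so that $m/4\le p\le2m$. Finally, let $\si$ attain the minimum in $m$, and put $y':=y+i\si(\si y_2)^-$ and $z':=i\si y'$. Then $m(y',z')=0$, $g(y',z')=y'/2$, and $|y-y'|+|z-z'|\le3\sqrt m$. Thus $|g-\frac12y|\le C\sqrt m$, and both inequalities follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
{\it Step 1.} Let $(Y,Z)$ solve the BSDE with a control $u$. Put $r_s:=T-s$, $\zeta:=Y/r$ and $\chi:=Z/r$. By It\^o's formula and homogeneity, the process $|Y|^2/r-r$ has drift
\[
\frac{|Z|^2-2Y\cdot f}{r}+\frac{|Y|^2}{r^2}+1=r\,p(\zeta,\chi,u)+|\zeta-c|^2+1-|c|^2\ge0 .
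\]
The same holds with $r+\e$ in place of $r$, so $|Y^u|^2/(r+\e)-(r+\e)$ is a submartingale on $[0,T]$ with negative terminal value. Letting $\e\to0$, we get $|Y^u_s|\le T-s$. For $Y=\sY^u(t,\eta)$ we obtain the identity
\begin{equation}\label{energy}
\frac{T^2-|Y_0|^2}{T}=\E\Big[\frac{r_t^2-|\eta|^2}{r_t}+\int_0^t\Big(r\,p(\zeta,\chi,u)+|\zeta-c|^2+1-|c|^2\Big)ds\Big].
\end{equation}

\medskip
{\it Step 2.} We construct nearly optimal controls. Write $\lambda=e^{ix}$, and take $\si$, $X$ and $\Theta$ from Proposition \ref{prop-upper}. For the moment we allow $t=T$. Use the control
\[
c:=\cos X+i\si|\sin X|,
\]
together with $a:=\si$ in the case (\ref{exA}). It is admissible, $|c|=1$, and $|c-e^{iX}|=2(\si\sin X)^-$. The processes $\tilde Y:=re^{iX}$ and $\tilde Z:=i\si\tilde Y$ satisfy
\[
d\tilde Y=-(e^{iX}+\tfrac12\tilde Y)\,ds+\tilde Z\,dB .
\]
By (\ref{alg2}), $|f(\tilde Y,\tilde Z,u)-e^{iX}-\frac12\tilde Y|\le C(\si\sin X)^-$. So for $Y=\sY^u(t,\eta)$, the stability estimate for BSDEs gives
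\begin{equation}\label{stab}
\sup_{s\le t}\E|Y_s-\tilde Y_s|^2+\E\int_0^t|Z-\tilde Z|^2ds\le C\delta,\qquad\delta:=h^3+\E|\eta-\tilde Y_t|^2 .
\end{equation}

Take $t=T$ and $\eta=0$, and let $h\to0$. We find that $T\lambda\in\sN_0$ for every unit vector $\lambda$. By Step 1 and Proposition \ref{prop-pos}(i), $\sN_0$ is the closed disc and $\sD_0$ contains the open disc.

Now let $t<T$ again. The same argument on $[t,T]$ shows that every constant $y$ with $|y|<T-t$ equals some $Y^u_t$. Pasting such controls over finite $\cF_t$-measurable partitions, we obtain the formula for $\sR_t$.

\medskip
{\it Step 3.} We prove the upper bound in (iii). By Step 2, $V_0=T$. The bound is trivial for $M\le T$. For $M>T$, apply Step 2 with $h:=M^{-1/4}/10$ and an $(M/r_t)$-Lipschitz function $\Theta$, and set $\eta:=r_te^{i\Theta}$. Then $\eta\in\sR_t$ is $M$-Lipschitz, and $\delta\le CM^{-3/4}$.

In (\ref{energy}) we have $|\eta|=r_t$ and $|c|=1$. By (\ref{alg2}), the integrand is at most
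\[
C\big(|Y-\tilde Y|^2+|Z-\tilde Z|^2+|(\si\sin X)^-|^2\big).
\]
So $T^2-|Y_0|^2\le C\delta$ by (\ref{stab}). Since $\tilde Y_0=T\lambda$, a second use of (\ref{stab}) gives
\[
V_0-\Psi(t,\eta)\le T-\lambda\cdot Y_0=\frac{|Y_0-T\lambda|^2+T^2-|Y_0|^2}{2T}\le CM^{-3/4}.
\]

\medskip
{\it Step 4.} Conversely, we show that a trajectory starting near the boundary yields an approximate solution of (\ref{tanaka}). Let $\eta\in\sR_t$ and $u\in\sU$ be arbitrary. Put $Y:=\sY^u(t,\eta)$ and $L:=T-|Y_0|$. By (\ref{energy}), we have $0\le L\le T$ and $\E\int_0^tq(\zeta,\chi,u)\,ds\le CL$.

Let $\si_s$ be the sign that attains the minimum in $m(\zeta_s,\chi_s)$, with $\si_s:=1$ in case of a tie. Then
\[
d\zeta=(-\tfrac12\zeta+\alpha)\,ds+(i\si\zeta+\gamma)\,dB,
\]
where $\alpha:=(\zeta-c)/r-g(\zeta,\chi,u)+\frac12\zeta$ and $\gamma:=\chi-i\si\zeta$. By (\ref{alg1}),
\[
\E\int_0^t\big(|\alpha|^2+|\gamma|^2+|(\si\zeta_2)^-|^2\big)ds\le CL .
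\]
Write $\zeta_0=(1-L/T)e^{ix}$, and define $X$ by (\ref{X}). It\^o's formula gives
\[
d(\zeta e^{-iX})=e^{-iX}\big[(\alpha-i\si\gamma)\,ds+\gamma\,dB\big].
\]
Hence $\sup_{s\le t}\E|\zeta_s-e^{iX_s}|^2\le CL$. Taking imaginary parts, we find a constant $C_2$ such that
\begin{equation}\label{reduce}
I(\si)\le C_2L,\qquad\E|\eta_2/r_t-\sin X_t|^2\le C_2L .
\end{equation}

\medskip
{\it Step 5.} Suppose that (ii) fails for some $\eta\in\sR_t$, so that $L$ can be made arbitrarily small. Lipschitz functions are dense in $\LL^2(\cF_t)$. So we can fix an $M$-Lipschitz $G$, for some $M$, with $\E|G-\eta_2/r_t|^2\le\kappa_0/4$. By (\ref{reduce}), for every $h\in(0,\kappa_0]$ there are $x$ and $\si$ that satisfy the hypotheses of Proposition \ref{prop-lower} with $\e=\kappa_0$. Thus $Mh(h^3+\kappa_0)\ge\kappa_0$, which is false for small $h$. This proves (ii). Taking $\eta=Y^u_t$ in (ii) shows that $|Y^u_0|<T$, which completes (i).

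Finally, let $\eta\in\sR_t$ be $M$-Lipschitz and let $u\in\sU$. By (ii), $L>0$. If $C_2L\le\kappa_0^3$, apply Proposition \ref{prop-lower} with $G=\eta_2/r_t$ and $h^3=\e=C_2L$. It gives $ML^{4/3}\ge\kappa$. Otherwise $L$ is bounded below by a constant. In both cases $T-\lambda\cdot Y_0\ge L\ge\kappa M^{-3/4}$. This is the lower bound in (iii).
\end{proof}

\begin{cor}\label{cor-main}
In the setting of Theorem \ref{thm-main}, the following are equivalent for a continuous $\f$:

(a) an attainable dynamic utility exists;

(b) an optimal control exists;

(c) $\f$ attains its maximum over $\{|y|\le T\}$ at a point with $|y|<T$.

\noindent If they fail, then there is no $t\in(0,T)$ and no sequence $u^n$ with $\f(Y^{u^n}_0)\to V_0$ for which $Y^{u^n}_t$ converges in probability.
\end{cor}

\begin{proof}
Proposition \ref{prop-pos} gives (c)$\Rightarrow$(b)$\Rightarrow$(a). If (a) holds, then (\ref{noloss}) and Theorem \ref{thm-main}(ii) show that $V_0$ is the maximum of $\f$ over a compact subset of the open disc. This is (c).

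Suppose that $Y^{u^n}_t\to\eta$ in probability. The sequence is bounded, so it converges in $\LL^2$ and $\eta\in\sR_t$. Then $Y^{u^n}_0-\sY^{u^n}_0(t,\eta)\to0$, and so $\limsup_n|Y^{u^n}_0|<T$. If also $\f(Y^{u^n}_0)\to V_0$, then (c) holds.
\end{proof}

\begin{rem}
(i) The last assertion of Corollary \ref{cor-main} does not involve Definition \ref{defn}. Let $\Phi(t,\cdot)$ be any $\cF_t$-measurable utility that is continuous in $y$ and has a unique maximum point on $\{|y|\le T-t\}$. An example is $\Phi(t,y)=\Lambda_t\cdot y$ with $\Lambda_t\ne0$. Along any sequence of controls that is asymptotically optimal for $\Phi(t,\cdot)$ in probability, $Y^u_t$ converges to this point. So if (c) fails, no sequence is asymptotically optimal both for $\f$ at time $0$ and for $\Phi(t,\cdot)$ at time $t$.

(ii) In \cite[Theorem 4.2]{KMZ} the nodal set of the dual problem is identified with the closure of the reachable set. By \cite[Theorem 4.5]{KMZ}, a point belongs to $\sN_0$ exactly when, for each $\e>0$, it can be steered into an $\e$-enlargement of the nodal set at time $t$. For $\e=0$, the points that can be so steered are the values $\sY^u_0(t,\eta)$ with $|\eta|\le T-t$. In our examples they form the open disc. Thus the closure and the enlargement are needed on the whole boundary. By Proposition \ref{prop-pos}(i), they are never needed in the relative interior. \qed
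\end{rem}

\section{The Weak Formulation}

We now allow any {\it stochastic basis}, that is, a filtered probability space which satisfies the usual conditions and carries a Brownian motion $B$ of its filtration. Controls are progressively measurable for this filtration. The BSDE contains in addition a square integrable martingale orthogonal to $B$, and it is well posed and stable in $\LL^2$ for Lipschitz generators, see \cite{EH}. As the initial $\si$-field may be nontrivial, we replace $\f(\cdot)$ by $\E\f(\cdot)$ in the definitions of $V_0$ and $\Psi$.

The mechanism below is that a rapidly oscillating diffusion coefficient generates a new noise. It is familiar from the relaxation of diffusion control by martingale measures \cite{EM}. In the example (\ref{exC}) the oscillation is forced although $U$ is convex and $f$ is affine in $u$.

\begin{thm}\label{thm-weak}
Let $\xi=0$, let $(U,f)$ be given by (\ref{exC}), and let $\f(y)=y_1-by_2+xy_3$, where $x\in\R$ and $t_0:=\ln(1+|b|)<T$. Then $V_0$ is the same on all stochastic bases. On every basis,
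\[
\Psi(t,\eta)<V_0\qquad\text{for all }t\in(t_0,T)\text{ and }\eta\in\sR_t .
\]
In particular, no basis carries an optimal control or an attainable dynamic utility.
\end{thm}

\begin{proof}
{\it Step 1.} Given $u$, define $S$ and $X$ by
\[
dS=(u_1-S)\,ds,\quad S_0=b,\qquad\qquad dX=u_1\,dB,\quad X_0=x .
\]
By It\^o's formula, $Y^1-SY^2+XY^3$ has drift $Su_1-Xu_2$, and it vanishes at $T$. Since $u_1=\dot S+S$, we get
\[
\E\f(Y^u_0)=\frac{b^2}2-\E\Big[\frac{S_T^2}2+\int_0^TS^2ds\Big]+\E\int_0^TXu_2\,ds .
\]
Let $v:=-\sgn(b)\1_{[0,t_0]}$. The choice $u_1=v$ produces $S^*_s=\sgn(b)\big((1+|b|)e^{-s}-1\big)^+$. As $|u_1|\le1$, we always have $S^*(S-S^*)\ge0$, and so $S^2\ge(S^*)^2+(S-S^*)^2$.

The function $\mu(s):=\E|x+B_s|$ is strictly increasing. If $w$ is progressively measurable and $|w|\le\1_J$ for a deterministic Borel set $J$ of measure $|J|$, then
\begin{equation}\label{convex}
\E\Big|x+\int_0^Tw\,dB\Big|\le\mu(|J|).
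\end{equation}
Indeed, adding $\int_J\sqrt{1-w^2}\,dB'$, with $B'$ an independent Brownian motion, gives a normal variable of variance $|J|$, and the conditional Jensen inequality applies.

Put $V^*:=\frac12b^2+\int_0^T[\mu-(S^*)^2]\,ds$. Then
\begin{equation}\label{gap}
V^*-\E\f(Y^u_0)\ge\E\int_0^T(S-S^*)^2ds+\Big(\int_0^T\mu\,ds-\E\int_0^TXu_2\,ds\Big),
\end{equation}
and the last bracket is nonnegative by (\ref{convex}). Now take $u_1=v$ on $[0,t_0]$, $u_1(s)=\sgn\sin(ns)$ afterwards, and $u_2=\sgn X$. Then $X$ is a Brownian motion, and $S\to S^*$ uniformly as $n\to\infty$. Since $S^*_T=0$, we conclude that $V_0=V^*$ on every basis.

\medskip
{\it Step 2.} Suppose that $\Psi(t,\eta)=V_0$ for some $t\in(t_0,T)$ and $\eta\in\sR_t$. By concatenation and stability, there are controls $u^n$ with $\E\f(Y^{u^n}_0)\to V_0$ and $Y^{u^n}_t\to\eta$ in $\LL^2$. By (\ref{gap}), the corresponding processes satisfy $S^n\to S^*$ in $\LL^2(ds\times d\PP)$ and
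\begin{equation}\label{limit}
\E\int_0^TX^nu^n_2\,ds\to\int_0^T\mu\,ds .
\end{equation}
The map $u_1\mapsto S$ is affine, continuous and injective on $\LL^2(ds\times d\PP)$. So the bounded sequence $u^n_1$ converges weakly to $v$. Consequently $X^n_t$ converges weakly in $\LL^2$ to $X^*:=x+\int_0^{t_0}v\,dB$.

The third component of $Y^{u^n}_t$ is the conditional expectation of $\int_t^Tu^n_2\,ds$ at time $t$, and it converges strongly. Therefore
\[
\E\Big[(X^n_t-X^*)\int_t^Tu^n_2\,ds\Big]\to0 .
\]
Using (\ref{convex}) with $J=[0,s]$ for $s\le t$, and with $J=[0,t_0]\cup[t,s]$ for $s>t$, we obtain
\begin{align*}
\limsup_n\E\int_0^TX^nu^n_2\,ds&\le\int_0^t\mu\,ds+\limsup_n\int_t^T\E|X^*+X^n_s-X^n_t|\,ds\\
&\le\int_0^t\mu\,ds+\int_t^T\mu(s-t+t_0)\,ds<\int_0^T\mu\,ds .
\end{align*}
This contradicts (\ref{limit}), so $\Psi(t,\eta)<V_0$.

An optimal control $u^*$ would give $\Psi(t,Y^{u^*}_t)=V_0$. An attainable dynamic utility would give $\Psi(t,\ol Y_t)=V_0$, by taking expectations in (\ref{DPP}) with $t_1=0$ and pasting controls over events known at time $0$. Both are therefore impossible.
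\end{proof}

\begin{rem}
We have not determined whether existence can fail on every basis when $d'=2$. The exponent $3/4$ is exact for (\ref{exA}) and (\ref{exB}), but we do not claim that it is the worst one among all Lipschitz generators. \qed
\end{rem}

\begin{thebibliography}{99}

\bibitem{BKR} V. E. Bene\v{s}, I. Karatzas and R. W. Rishel, The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law, in {\it Applied Stochastic Analysis}, Stochastics Monographs 5, Gordon and Breach, 1991, 121--156.

\bibitem{CR} A. M. G. Cox and B. A. Robinson, SDEs with no strong solution arising from a problem of stochastic control, arXiv:2205.02519.

\bibitem{EH} N. El Karoui and S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in {\it Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364, Longman, 1997, 27--36.

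\bibitem{EM} N. El Karoui and S. M\'el\'eard, Martingale measures and stochastic calculus, {\it Probab. Theory Related Fields} 84 (1990), 83--101.

\bibitem{FR} Z. Feinstein and B. Rudloff, Time consistency for scalar multivariate risk measures, arXiv:1810.04978.

\bibitem{IZ} M. \.I\c{s}eri and J. Zhang, Set-valued Hamilton--Jacobi--Bellman equations, arXiv:2311.05727.

\bibitem{KMZ} C. Karnam, J. Ma and J. Zhang, Dynamic approaches for some time inconsistent problems, arXiv:1604.03913. Statement numbers refer to the version of April 2016.

\bibitem{KR} G. Kov\'a\v{c}ov\'a and B. Rudloff, Time consistency of the mean-risk problem, arXiv:1806.10981.

\bibitem{P} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in {\it Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{WZ} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, arXiv:1712.08982.

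\bibitem{W} J. Warren, Splitting: Tanaka's SDE revisited, arXiv:math/9911115.

\end{thebibliography}

\end{document}
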